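# Bounded Regret in Diversity-Preserving $K$-Armed Bandits: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diversity-preserving bandits, arms are drawn from distributions that the learner picks in a known polytope. Hadiji, Gerchinovitz, Loubes and Stoltz (2024) obtained bounded regret when every optimal distribution charges every arm, and left open the characterization of bounded regret in mean-bounded models. We settle this question for sub-Gaussian models, under their technical assumption on the model. Regret can be bounded if and only if some optimal distribution stays optimal when the arms that it never plays are given the largest mean of the model. Otherwise, the optimal rate is $\ln T$. One index strategy, which solves one linear program per round, achieves the right rate on every problem, including ties and boundary cases. Its finite-time bound does not depend on the number of vertices and is logarithmic in the inverse probabilities of the optimal distribution.

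## 1 Introduction

Recommender systems and advertising platforms are seldom free to always display their most profitable option: contracts, budgets and fairness rules force them to spread their choices. Celis et al. (2019) modeled this by a $K$-armed bandit in which each arm is drawn from a distribution belonging to a prescribed set $\mathcal P$. Hadiji et al. (2024) showed that such constraints can help learning. If optimal play samples all arms, exploration is eventually free and the regret stays bounded.

**Overview of our results.** Rewards usually have a known upper bound. An arm may then be irrelevant even though optimal play never samples it, because no admissible value of its mean would change the optimum. We show that this is the only other source of bounded regret, and we give a strategy that always benefits from it.

### 1.1 The diversity-preserving setting

A model $\mathcal D$ is a set of distributions over $\mathbb R$. We assume that they are $\sigma^2$-sub-Gaussian: if $\zeta\in\mathcal D$ has mean $\mathrm E(\zeta)$, then $\int e^{s(x-\mathrm E(\zeta))}\,d\zeta(x)\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$. We let
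$$B=\sup_{\zeta\in\mathcal D}\mathrm E(\zeta)\in(-\infty,+\infty],$$
and call the model *mean-bounded* if $B<\infty$. The set $\mathcal P$ is a polytope of distributions over $[K]=\{1,\dots,K\}$, with vertex set $\operatorname{Ext}(\mathcal P)$.

> **Box A: Protocol (Celis et al., 2019)**
>
> **Known:** $\mathcal P$, $\sigma$, $B$. **Unknown:** $\nu=(\nu_1,\dots,\nu_K)$ in $\mathcal D$, with means $\mu=(\mu_1,\dots,\mu_K)$.
>
> **For** $t=1,2,\dots$: the learner picks $p_t\in\mathcal P$, then observes an arm $A_t\sim p_t$ and a payoff $Y_t\sim\nu_{A_t}$.
>
> **Regret:** $R_T=TM-\mathbb E\sum_{t\le T}\langle p_t,\mu\rangle$, where $M=\max_{p\in\mathcal P}\langle p,\mu\rangle$.

The gap of $p\in\mathcal P$ is $\Delta_p=M-\langle p,\mu\rangle$, and $p$ is optimal if $\Delta_p=0$. We assume that some vertex is suboptimal, since otherwise the regret is null. We set
$$\Delta_a=\min\{\Delta_p:\ p\in\operatorname{Ext}(\mathcal P),\ \Delta_p>0,\ p_a>0\},\qquad \Delta=\min_a\Delta_a,$$
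with $\min\varnothing=+\infty$. The smallest *positive* coordinate of a distribution $\pi$ is denoted by $\pi_{\min}$. We write $x_+=\max\{x,0\}$ and $\ln_+x=\ln\max\{x,1\}$, and use the convention $0\cdot\infty=0$.

**Definition 1.** Let $\pi$ be an optimal distribution, not necessarily a vertex. Define $\mu^\pi$ by $\mu^\pi_a=\mu_a$ if $\pi_a>0$, and $\mu^\pi_a=B$ if $\pi_a=0$. We call $\pi$ *certifying* if
$$\max_{p\in\mathcal P}\langle p,\mu^\pi\rangle=M .$$
An arm $a$ is *covered* if $\pi_a>0$. An uncovered arm $a$ is *threatening* if some vertex $p$ satisfies $p_a>0$ and $\langle p,\mu^\pi\rangle>M$. Otherwise it is *harmless*.

Thus $\pi$ is certifying if and only if no arm is threatening.

**Example 1 (Full support).** An optimal distribution with full support is certifying. One exists as soon as the optimal vertices *jointly* charge all arms.

**Example 2 (One knapsack constraint).** Let $K\ge3$ and $\mathcal P=\{p:\sum_a p_ac_a\le1/2\}$, with costs $c_1=0$ and $c_2=1$. Every vertex charges at most two arms, so there is always an optimal distribution without full support. Suppose that $\mu_1<\mu_2$ and
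$$\mu_1+(\mu_2-\mu_1)c_a\ge B\qquad\text{for all }a\ge3 .$$
For $\pi=(1/2,1/2,0,\dots,0)$, we have $\mu_a^\pi\le\mu_1+(\mu_2-\mu_1)c_a$ for all $a$. Hence $\langle p,\mu^\pi\rangle\le\langle\pi,\mu\rangle$ on $\mathcal P$, and $\pi$ is optimal and certifying. The last $K-2$ arms are too expensive whatever their means.

### 1.2 Overview of our results and comparison to Hadiji et al. (2024)

**Regret bounds by Hadiji et al. (2024).** Their Theorem 1 gives a $\ln T$ regret for a UCB strategy, and a bounded regret if *all* optimal distributions have full support. The closed-form bound is a sum over the suboptimal vertices and involves the inverses of their smallest positive coordinates. For $\mathcal P=\{p:\min_a p_a\ge\ell\}$, they report an order $K/(\Delta\ell)$ up to logarithms.

They prove that full support is necessary when $B=\infty$ and the optimal distribution is unique. For $B<\infty$, they treat one family of Bernoulli problems, apart from its boundary case, and name the general characterization as their first open question.

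**Regret upper bounds in this article: Section 2 and Appendix A.** Theorem 1 below gives bounded regret as soon as *one* optimal distribution is certifying. For payoffs in $[0,1]$, the bound is at most of order
$$\frac K\Delta\Bigl(\ln\frac1{\pi_{\min}}+\ln\bigl(e+\ln_+(1/\Delta)\bigr)\Bigr)$$
for every polytope. It requires no margin in Definition 1. On the other problems, only threatening arms contribute to the $\ln T$ term.

**Regret lower bounds in this article: Section 3 and Appendices B–C.** Without a certifying distribution, a $\ln T$ regret is unavoidable. For a unique optimum, this can be deduced from Appendix B of Hadiji et al. (2024); we give a short proof that allows ties. The main novelty of the characterization is therefore its sufficiency part. We also show that the logarithms in the upper bound are necessary for strategies with the same distribution-free guarantee.

### 1.3 Literature review

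**Diversity and mediator feedback.** Bounded regret was obtained in related settings when every admissible action reaches every arm (Sarıtaç and Tekin, 2017; Metelli et al., 2021; Liu et al., 2022). Following Eldowa et al. (2024), Drazkowski et al. (2026) give a best-of-both-worlds strategy for mediator feedback. Their stated condition for bounded regret is that the optimal action be unique and cover all reachable arms. This is a special case of Example 1.

Degenne et al. (2018) assume that free observations arrive at rate $\epsilon$ whatever the learner does, and identify a $\ln(1/\epsilon)$ dependence of the regret. Our term for covered arms is the analogue of theirs. We also borrow their idea of applying a lower bound at a well-chosen finite horizon.

**Bounded regret in structured bandits.** The lower bound of Graves and Lai (1997) vanishes when there is no confusing alternative problem, but this alone does not give bounded regret. Lattimore and Munos (2014) obtain bounded regret under a margin condition, and discuss boundary examples where one has to depart from optimism. Jun and Zhang (2020) use pessimism for finite classes. Classical bandits with a known optimal mean (Bubeck et al., 2013; Garivier et al., 2019) correspond to a boundary case of Definition 1, in which $\mathcal P$ is the simplex and $\max_a\mu_a=B$.

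**Techniques.** Our confidence widths combine those of MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016) with an iterated logarithm, as in Jamieson et al. (2014). The gaps $\Delta_a$ and the way we share the gap of a vertex among its arms follow Wang and Chen (2017).

## 2 A diversity-preserving UCB strategy with a penalized cap

For $m,n>0$ and $x\ge0$, define
$$\lambda(x)=\begin{cases}\ln(e+\ln_+x)&\text{if }B<\infty,\\ 1&\text{if }B=\infty,\end{cases}\qquad
w(m,n)=\sqrt{\frac{\lambda(n)+\ln_+(m/n)}{n}},\qquad \varepsilon(m)=\sqrt{\frac{\lambda(m)}m}. \tag{1}$$
Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds. Set $\bar N_a(t)=\max\{N_a(t),1\}$ and $m_t=\max\{t/K,1\}$. The empirical mean $\hat\mu_a(t)$ takes a default value $u_0$ while $N_a(t)=0$. We take $u_0=B$ if $B<\infty$, and any real number $u_0$ otherwise.

> **Box B: UCB with a penalized cap**
>
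> **For** $t=0,1,2,\dots$:
>
> 1. If $B=\infty$, set $\varphi_a(t)=0$. Otherwise, set $x_a(t)=(B-\hat\mu_a(t))_+$ and
> $$\varphi_a(t)=\min\Bigl\{\frac{x_a(t)}2,\ \ \sigma\,\varepsilon(m_t)\exp\Bigl(\frac{N_a(t)\,x_a(t)^2}{300\,\sigma^2}-\lambda\bigl(N_a(t)\bigr)\Bigr)\Bigr\}.$$
> 2. Compute $U_a(t)=\min\bigl\{\hat\mu_a(t)+7\sigma\,w(m_t,\bar N_a(t)),\ \ B-\varphi_a(t)\bigr\}$ for each arm.
> 3. Play $p_{t+1}\in\operatorname{argmax}_{p\in\operatorname{Ext}(\mathcal P)}\langle p,U(t)\rangle$, with ties broken in a fixed order.

**Theorem 1.** *There is a numerical constant $C$ such that the following holds for every polytope $\mathcal P$, every $\sigma^2$-sub-Gaussian model $\mathcal D$, every problem $\nu$ in $\mathcal D$ and every optimal distribution $\pi$. Let $r=\max_a|\mu_a-u_0|/\sigma$ and*
$$H_a=\begin{cases}1/(K\pi_a)&\text{if $a$ is covered},\\ 1/\pi_{\min}&\text{if $a$ is harmless},\\ +\infty&\text{if $a$ is threatening}.\end{cases}$$
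*For all $T\ge1$, the strategy of Box B satisfies*
$$R_T\le C\sum_{a:\,\Delta_a<\infty}\frac{\sigma^2}{\Delta_a}\ln_+\min\Bigl\{\frac{T\Delta_a^2}{K\sigma^2},\,H_a\Bigr\}+C\,\frac{K\sigma^2}{\Delta}\,\lambda\Bigl(\frac{\sigma^2}{\Delta^2}\Bigr)+CK\sigma e^{2r^2} \tag{2}$$
*and*
$$R_T\le C\sigma\sqrt{KT\,\lambda(T/K)}+CK\sigma e^{2r^2}. \tag{3}$$
*In particular, $R_T=O(\ln T)$ on every problem, and $\sup_TR_T<\infty$ whenever some optimal distribution is certifying.*

**Special cases of Theorem 1.** If the payoffs and $u_0$ lie in an interval of length $2\sigma$, then $r\le2$ and the last term of (2) is absorbed by the previous one.

The proof uses only that $B\ge\max_a\mu_a$, so one may always run the strategy with $B=\infty$, which removes the iterated logarithm. If $\pi$ has full support, (2) then gives a regret of order
$$\frac{\sigma^2}\Delta\sum_a\ln\Bigl(e+\frac1{K\pi_a}\Bigr)+K\sigma e^{2r^2}.$$
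For $\mathcal P=\{p:\min_ap_a\ge\ell\}$, the factor $1/\ell$ recalled in Section 1.2 is thus replaced by $\ln(e+1/(K\ell))$.

**Why capping is not enough.** For their Bernoulli example, Hadiji et al. (2024) use the indexes $\min\{\hat\mu_a(t)+\sqrt{2\ln t/\bar N_a(t)},\,1\}$. This strategy can fail at the boundary of Definition 1.

Let $\mathcal P$ be the segment between $\pi=(0,\,0.99,\,0.01)$ and $q=(1/2,0,1/2)$, with Bernoulli means $(0,50/99,0)$. Then $\langle q,\mu^\pi\rangle=1/2=M$, so $\pi$ is certifying. Consider the event that $q$ is played finitely often. On it, almost surely, the index of arm 1 is eventually $1$, while $N_2(t)\sim0.99\,t$ and $N_3(t)\sim0.01\,t$.

Write $b_t=\sqrt{2\ln t/t}$. By the law of the iterated logarithm, the indexes of $\pi$ and $q$ are then
$$\tfrac12+\bigl(\sqrt{0.99}+0.1+o(1)\bigr)b_t\qquad\text{and}\qquad\tfrac12+\bigl(5+o(1)\bigr)b_t ,$$
so $q$ is eventually preferred. The event therefore has probability zero, and $R_T\to\infty$.

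**Intuition of the proof.** The penalty is essentially $\sigma\varepsilon(m_t)$ times a measure of the evidence against $\mu_a=B$. It costs little: indexes never underestimate the means by more than a random multiple of $\sigma\varepsilon(m_t)$.

The key step shows that the indexes of covered arms exceed their means by at most $\Lambda\sigma\varepsilon(m_t)$ *at all times* after a start-up phase, where $\mathbb E\ln\Lambda$ is of order $1+\ln(1/\pi_{\min})$. These excesses and the penalties decay at the same speed, so their comparison does not involve $t$. Since evidence grows exponentially with the number of pulls, a number of pulls proportional to $\ln\Lambda$ discards a harmless arm for good.

## 3 Lower bounds and optimality

### 3.1 Logarithmic regret without a certifying distribution

We use the assumption and the class of strategies considered by Hadiji et al. (2024).

**Assumption 1.** For all $\zeta\in\mathcal D$ and $x<B$, there is $\zeta'\in\mathcal D$ with $\mathrm E(\zeta')>x$ and $\operatorname{KL}(\zeta,\zeta')<\infty$.

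It holds for the Bernoulli model, for Gaussian models with a fixed variance, and for the model of all distributions over $[0,1]$.

**Definition 2.** A strategy is *uniformly fast convergent* (UFC) if $R_T=o(T^\alpha)$ for all $\alpha>0$ and all problems in $\mathcal D$.

**Theorem 2.** *Under Assumption 1, let $\nu$ have no certifying optimal distribution. There is $c_\nu>0$ such that all UFC strategies satisfy $\liminf_{T\to\infty}R_T/\ln T\ge c_\nu$ on $\nu$.*

### 3.2 Characterization of the optimal regret rates

By Theorem 1, the strategy of Box B is UFC. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *Let $\mathcal P$ be a polytope and $\mathcal D$ a $\sigma^2$-sub-Gaussian model, mean-bounded or not, that satisfies Assumption 1. For every problem $\nu$ in $\mathcal D$, the following are equivalent:*

1. *some optimal distribution is certifying;*
2. *the strategy of Box B has bounded regret on $\nu$;*
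3. *some UFC strategy satisfies $\liminf R_T/\ln T=0$ on $\nu$.*

*When they fail, the optimal rate among UFC strategies is $\ln T$, and Box B achieves it.*

It suffices to test the first condition on the average of the optimal vertices, since it has the largest support.

**Example 3.** Proposition 1 of Hadiji et al. (2024) considers Bernoulli means $(0,1/2,0)$ and the segment between $\pi=(0,1/2,1/2)$ and $q=(\delta,0,1-\delta)$. It gives bounded regret for $\delta<1/4$ and logarithmic regret for $\delta>1/4$. Here $M=1/4$ and $\langle q,\mu^\pi\rangle=\delta$. Corollary 1 explains the threshold and shows that regret is also bounded at $\delta=1/4$.

### 3.3 Size of the bounded regret

In (2), a single rarely played arm makes *every* harmless arm cost $\ln(1/\pi_{\min})$. This effect is real.

**Proposition 1.** *Let $K\ge3$, $\Delta\in(0,1]$ and $\Gamma\ge1$. Let $\pi$ be a distribution with $\pi_1\ge3/4$ and $\pi_2=\pi_{\min}$. Denote by $\mathcal G$ the model of unit-variance Gaussian distributions with means in $[-2,0]$. There are a polytope and a problem $\nu$ in $\mathcal G$ for which $\pi$ is optimal and certifying, all other vertices have gap $\Delta$, and the following holds.*

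*Let $\lambda$ be either function in (1). If a strategy satisfies $R_t\le\Gamma\sqrt{Kt\,\lambda(t/K)}$ for all $t\ge1$ and all problems in $\mathcal G$, then on $\nu$,*
$$\sup_TR_T\ge\frac1{4\Delta}\sum_{a=3}^K\ln_+\frac1{cK\max\{\pi_a,\pi_{\min}\}},\qquad\text{where }\ c=576\,e^4\,\Gamma^2\,\lambda\Bigl(\frac2{\pi_{\min}^2\Delta^2}\Bigr).$$

By (3) and the trivial bound $R_t\le2t$, Box B with $u_0=0$ meets the hypothesis with a numerical $\Gamma$. On these problems, the sum in (2) is thus optimal up to a numerical factor and to additive terms. These are of order $\ln(c)/\Delta$ per covered arm and $\ln(cK)/\Delta$ per harmless arm.

## 4 Conclusion and limitations

For polytopes, we characterized bounded regret by a linear-programming condition, and gave one strategy that achieves bounded regret wherever a UFC strategy can. Our numerical constants are large and were not optimized. We do not claim that the iterated logarithm or the coefficient of $\ln T$ in (2) is optimal. For unbounded payoffs, the start-up term is exponential in $r^2$. Curved sets $\mathcal P$ are not treated.

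## Appendix A. Proof of Theorem 1: Analysis of UCB with a penalized cap

By rescaling, we take $\sigma=1$. The symbol $\lesssim$ hides numerical constants only. We fix an optimal $\pi$ and denote its support by $S$.

We draw in advance an i.i.d. sequence of payoffs for each arm; the $n$-th pull reveals the $n$-th term. Let $\xi_{a,n}$ be the absolute difference between $\mu_a$ and the average of the first $n$ terms, with $\xi_{a,0}=0$. We write
$$\xi_a(t)=\xi_{a,N_a(t)},\qquad w_a(t)=w(m_t,\bar N_a(t)),\qquad \varepsilon_t=\varepsilon(m_t),$$
$$v_a(t)=\min\{w_a(t),\,B-\mu_a\},\qquad D_a(t)=U_a(t)-\mu_a .$$

Let $t_0=\lceil Ke^{r^2}\rceil$ and $t_1=2t_0$. For $t\ge t_0$, we have $m_t=t/K$ and $r\le w(m_t,1)$. All gaps are at most $2r$, so the regret of the first $t_1$ rounds is $\lesssim Ke^{2r^2}$. We may thus assume $T>t_1$.

Let $\mathcal F_t$ be generated by the entire payoff sequences and by $A_1,\dots,A_t$. Given $\mathcal F_t$, the arm $A_{t+1}$ has law $p_{t+1}$. Moreover, the pair $(A_{t+1},N_{A_{t+1}}(t))$ takes each value at most once. Suppose that $f(t)$ is $\mathcal F_t$-measurable and $0\le f_a(t)\le F_a(N_a(t))$ for all $t$ in a deterministic set $I$, where the functions $F_a\ge0$ may be random. Then
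$$\mathbb E\sum_{t\in I}\langle p_{t+1},f(t)\rangle=\mathbb E\sum_{t\in I}f_{A_{t+1}}(t)\le\sum_a\mathbb E\sum_{n\ge0}F_a(n). \tag{4}$$

### A.1 Widths, deviations and indexes

The function $\lambda$ is non-decreasing and at least $1$. By concavity of the logarithm, for $y\ge1$,
$$\lambda(xy)\le\lambda(x)+\frac{\ln y}e\le y^{1/e}\lambda(x),\qquad\text{so}\qquad\varepsilon(ym)\le y^{-(1-1/e)/2}\varepsilon(m)\le y^{-1/4}\varepsilon(m). \tag{5}$$
Also, $\varepsilon_s\le\varepsilon_t\sqrt{t/s}$ for $t_0\le s\le t$, so that $\sum_{s=t_0}^t\varepsilon_s\le2t\varepsilon_t$.

**Lemma 1.** *Let $m,n,x>0$ and $z\ge1$.*

*(a) The function $w$ is non-decreasing in $m$ and non-increasing in $n$. If $t/2\le s\le t$, then $v_a(t)\le\sqrt2\,v_a(s)$.*

*(b) $z\,w(m,n)\le\varepsilon(m)\bigl(1+2z^3(m/n)^{3/4}\bigr)$.*

*(c) $\sum_{k\ge0}\bigl(w(m,\max\{k,1\})-x\bigr)_+\lesssim\bigl(\lambda(x^{-2})+\ln_+(mx^2)\bigr)/x$.*

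*Proof.* (a) Monotonicity follows from (5). Since $\ln2\le\lambda(n)$, we have $w(2m,n)\le\sqrt2\,w(m,n)$, which gives the second claim.

(b) Let $y=m/n$. If $y\le1$, then $w(m,n)=\varepsilon(n)\le y^{1/4}\varepsilon(m)$, and $zy^{1/4}\le1+z^3y^{3/4}$. If $y>1$, then $w(m,n)^2\le\varepsilon(m)^2y(1+\ln y)\le2\varepsilon(m)^2y^{3/2}$.

(c) Let $\ell=\lambda(x^{-2})+\ln_+(mx^2)\ge1$ and $u=nx^2$. By (5), $w(m,n)\le x\sqrt{(\ell+|\ln u|)/u}$. This is at most $x$ when $u\ge2\ell$, because $\ln u\le u/2$. By monotonicity in $n$, the sum is at most
$$2\int_0^\infty\bigl(w(m,n)-x\bigr)_+\,dn\le\frac2x\int_0^{2\ell}\sqrt{\frac{2\ell+\ln_+(1/u)}u}\,du\lesssim\frac\ell x.\qquad\square$$

Let $\psi(m,n)=\lambda(n)$ if $B<\infty$, and $\psi(m,n)=|\ln(m/n)|/8$ if $B=\infty$. Define
$$Z_a(m)=\max\Bigl\{1,\ \sup_{n\ge1}\exp\Bigl(\frac{n\xi_{a,n}^2}{32}-\psi(m,n)\Bigr)\Bigr\}.$$
When $B<\infty$, this variable does not depend on $m$, and we write $Z_a$.

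**Lemma 2.** *Let $x,m>0$ and $n\ge1$.*

*(a) $\sum_{k\ge0}\mathbb E(\xi_{a,k}-x)_+\le4/x$.*

*(b) $\mathbb E[Z_a(m)^4]\lesssim1$, and $\xi_{a,n}\le6w(m,n)+6Z_a(m)\varepsilon(m)$.*

*(c) If $B<\infty$, then $\xi_{a,n}\le6\sqrt{Z_a}\,w(m,n)$.*

*Proof.* We use the maximal inequality for sums of independent sub-Gaussian variables (Lattimore and Szepesvári, 2020, Theorem 9.2):
$$\mathbb P\Bigl(\max_{k\le N}k\,\xi_{a,k}\ge y\Bigr)\le2e^{-y^2/(2N)} .$$

(a) The sum is at most $\int_x^\infty\sum_{k\ge1}2e^{-ky^2/2}\,dy\le\int_x^\infty4y^{-2}\,dy$.

(b) Let $I_j=[2^j,2^{j+1})$ and $G_j=\max_{k\in I_j}k\xi_{a,k}^2$. The maximal inequality gives $\mathbb P(G_j\ge y)\le2e^{-y/4}$, hence $\mathbb E\,e^{G_j/8}\le3$. Therefore
$$\mathbb E[Z_a(m)^4]\le1+3\sum_{j\ge0}\max_{k\in I_j}e^{-4\psi(m,k)}\lesssim1 .$$
Indeed, the terms of the sum equal $(e+j\ln2)^{-4}$ if $B<\infty$. If $B=\infty$, they are at most $1$ and decay geometrically on both sides of $j=\log_2m$.

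Next, write $Z=Z_a(m)$, so that $n\xi_{a,n}^2\le32\ln Z+32\psi(m,n)$. In both cases,
$$\ln Z\le\ln_+(m/n)+Zn/m\qquad\text{and}\qquad32\psi(m,n)\le32\lambda(n)+4\ln_+(m/n)+4n/m .$$
Hence $\xi_{a,n}^2\le36\,w(m,n)^2+36Z/m$, which implies the claim.

(c) We have $n\xi_{a,n}^2\le32(\ln Z_a+\lambda(n))\le32Z_a\lambda(n)$. $\square$

**Lemma 3.** *For $t\ge t_0$,*
$$\frac{v_a(t)}4-6Z_a(m_t)\,\varepsilon_t\le D_a(t)\le8v_a(t)+\xi_a(t).$$
*If $B<\infty$, then also $D_a(t)\le14\sqrt{Z_a}\,v_a(t)$.*

*Proof.* Let $d=B-\mu_a\ge0$. The error $|\hat\mu_a(t)-\mu_a|$ equals $\xi_a(t)$ if $N_a(t)\ge1$, and is at most $r\le w_a(t)$ otherwise. Hence $D_a(t)\le\min\{d,\,8w_a(t)+\xi_a(t)\}$. With Lemma 2(c), this gives both upper bounds.

For the lower bound, Lemma 2(b) and the same case distinction give
$$\hat\mu_a(t)+7w_a(t)-\mu_a\ge w_a(t)-6Z_a(m_t)\varepsilon_t .$$
It remains to show that $d-\varphi_a(t)\ge d/4-Z_a\varepsilon_t$ when $B<\infty$. There are three cases.

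- If $N_a(t)=0$, then $\varphi_a(t)=0$, because $u_0=B$.
- If $N_a(t)\ge1$ and $\xi_a(t)\le d/2$, then $\varphi_a(t)\le x_a(t)/2\le3d/4$.
- If $N_a(t)\ge1$ and $\xi_a(t)>d/2$, then $x_a(t)\le3\xi_a(t)$. As $9/300\le1/32$, we get $\varphi_a(t)\le Z_a\varepsilon_t$. $\square$

Let $g(t)=6\varepsilon_t\sum_a\pi_aZ_a(m_t)$. By Lemma 2(b) and Jensen's inequality, $\mathbb E\,g(t)\lesssim\varepsilon_t$ and $\mathbb E[g(t)^4]\lesssim\varepsilon_t^4$. Since $\langle p_{t+1},U(t)\rangle\ge\langle\pi,U(t)\rangle$, Lemma 3 yields, for $t\ge t_0$,
$$\Delta_{p_{t+1}}+\tfrac14\langle\pi,v(t)\rangle\le\langle p_{t+1},D(t)\rangle+g(t)\le\langle p_{t+1},8v(t)+\xi(t)\rangle+g(t). \tag{6}$$

### A.2 Proof of the distribution-free bound (3)

Fix $t\ge t_1$. For $t_0\le s\le t$,
$$8v_a(s)+\xi_a(s)\le9\varepsilon_t+8\bigl(w(m_t,\bar N_a(s))-\varepsilon_t\bigr)_++\bigl(\xi_a(s)-\varepsilon_t\bigr)_+ .$$
We sum (6) over $s$ and apply (4), Lemma 1(c) and Lemma 2(a). Since $\varepsilon_t^{-2}\le m_t$ and $m_t\varepsilon_t^2=\lambda(m_t)$, we obtain
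$$\sum_{s=t_0}^t\mathbb E\Bigl[\Delta_{p_{s+1}}+\tfrac14\langle\pi,v(s)\rangle\Bigr]\lesssim t\varepsilon_t+\frac{K\lambda(m_t)}{\varepsilon_t}=2t\varepsilon_t .$$
Taking $t=T$ proves (3). Keeping only the terms with $s\ge t/2$ and using Lemma 1(a), we also get
$$\mathbb E\langle\pi,v(t)\rangle\lesssim\varepsilon_t\qquad\text{for all }t\ge t_1. \tag{7}$$

### A.3 Time-uniform control of the covered arms

In this subsection, $B<\infty$. Define
$$\eta_t=\sum_{a\in S}p_{t+1,a}\bigl(D_a(t)\bigr)_++g(t),\qquad\Lambda_t=\max\{1,\eta_t/\varepsilon_t\},\qquad\Lambda=\sup_{t\ge t_1}\Lambda_t .$$
The variable $\Lambda_t$ is $\mathcal F_t$-measurable.

**Lemma 4.** $\mathbb E\ln\Lambda\lesssim1+\ln(1/\pi_{\min})$.

*Proof.* We establish a pathwise version of (7). Let $Q_a(s)=\sum_{i\le s}p_{i,a}$. Since $1-(1-1/e)p\le e^{-p/2}$ for $p\in[0,1]$, the process $\exp(Q_a(s)/2-N_a(s))$ is a supermartingale starting at $1$. By Ville's inequality, $W_a=\sup_{s\ge0}(Q_a(s)/2-N_a(s))$ satisfies $\mathbb P(W_a>x)\le e^{-x}$. With $V_a=3+2W_a$, we thus have
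$$\mathbb E[V_a^2]\lesssim1\qquad\text{and}\qquad Q_a(s+1)\le V_a\bar N_a(s)\ \text{ for all }s .$$

Fix $t\ge t_1$. We apply Lemma 1(b) with $z=\sqrt{Z_a}$ and $m=m_t$. Comparison with an integral gives $\sum_{s\le t}p_{s+1,a}Q_a(s+1)^{-3/4}\le4Q_a(t+1)^{1/4}$, where terms with $p_{s+1,a}=0$ are omitted. Therefore
$$\begin{aligned}\sum_{s=t_0}^tp_{s+1,a}\sqrt{Z_a}\,w_a(s)&\le\varepsilon_t\Bigl(Q_a(t+1)+8\,(Z_a^2V_am_t)^{3/4}\,Q_a(t+1)^{1/4}\Bigr)\\&\lesssim\varepsilon_t\bigl(Q_a(t+1)+Z_a^2V_am_t\bigr).\end{aligned}$$

Set
$$X=\frac1K\sum_aZ_a^2V_a+\sum_a\pi_aZ_a\ge1 .$$
By the Cauchy–Schwarz inequality and Lemma 2(b), $\mathbb EX\lesssim1$. We sum the first inequality of (6) over $s$, using $D_a(s)\le14\sqrt{Z_a}\,w_a(s)$ and $\sum_aQ_a(t+1)=t+1$. This gives $\sum_{s=t_0}^t\langle\pi,v(s)\rangle\lesssim Xt\varepsilon_t$.

By Lemma 1(a), it follows that $\langle\pi,v(t)\rangle\lesssim X\varepsilon_t$ for all $t\ge t_1$ simultaneously. For $a\in S$, we deduce $v_a(t)\lesssim X\varepsilon_t/\pi_{\min}$, and we also have $Z_a\le X/\pi_{\min}$. Lemma 3 now gives $\Lambda\lesssim(X/\pi_{\min})^2$. We conclude by Jensen's inequality. $\square$

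### A.4 Proof of the distribution-dependent bound (2)

**Step 1: Preparation.** Let
$$L=\lambda(\Delta^{-2}),\qquad t_\Delta=\max\bigl\{t_1,\lceil KL/\Delta^2\rceil\bigr\},\qquad\Omega=\frac{KL}\Delta+Ke^{2r^2}.$$
By (5), $\lambda(L/\Delta^2)\le2L$. Using also $\Delta\le2r$, we get
$$\varepsilon_{t_\Delta}\le\sqrt2\,\Delta,\qquad t_\Delta\Delta\lesssim\Omega,\qquad\sqrt{Kt_\Delta}\le t_\Delta\Delta+K/\Delta\lesssim\Omega. \tag{8}$$

When $B<\infty$, set
$$h_t=\frac\Delta{16\Lambda_t},\qquad m_t^*=\max\{e^{r^2},h_t^{-2}\},\qquad\tilde w_a(t)=w\bigl(\min\{m_t,m_t^*\},\bar N_a(t)\bigr)\le w_a(t).$$
When $B=\infty$, no distribution in $\mathcal P$ charges a harmless arm, and we ignore such arms. Define the $\mathcal F_t$-measurable vector $f(t)$ by
$$f_a(t)=\begin{cases}v_a(t)&\text{if $a$ is covered},\\ \tilde w_a(t)&\text{if $a$ is harmless},\\ w_a(t)&\text{if $a$ is threatening}.\end{cases}$$

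**Step 2 (core step): The effective widths of harmless arms stop growing.** We show that if $t\ge t_1$ and $p=p_{t+1}$ is suboptimal, then
$$\Delta_p\le800\bigl(\langle p,f(t)+\xi(t)\rangle+g(t)\bigr). \tag{9}$$
If $B=\infty$ or $\langle p,\mu^\pi\rangle>M$, every uncovered arm charged by $p$ is threatening, and (9) follows from (6).

Assume now that $B<\infty$ and $\langle p,\mu^\pi\rangle\le M$. We drop the time index. By Lemma 3 and the inequality $U_a\le B-\varphi_a$,
$$M-g\le\langle\pi,U\rangle\le\langle p,U\rangle\le\langle p,\mu^\pi\rangle+\sum_{a\in S}p_aD_a-\sum_{a\notin S}p_a\varphi_a .$$
Hence the penalties are controlled by the covered arms:
$$\sum_{a\notin S}p_a\varphi_a\le\eta. \tag{10}$$

Fix $a\notin S$ with $n=N_a(t)\ge1$. We claim that
$$x_a\le(2+h/\varepsilon)\,\varphi_a+50\,w(h^{-2},n).$$
This is clear if $\varphi_a=x_a/2$ or $x_a\le h\varphi_a/\varepsilon$. In the remaining case, $x_a>h\exp(nx_a^2/300-\lambda(n))$. With $z=\sqrt n\,x_a$, this reads
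$$\frac{z^2}{300}<\lambda(n)+\ln z+\frac12\ln\frac1{nh^2}.$$
Since $\ln z\le3+z^2/600$, we get $z^2\le2400\,n\,w(h^{-2},n)^2$, which proves the claim.

We have $B-\mu_a\le x_a+\xi_a$ if $N_a(t)\ge1$, and $B-\mu_a\le r\le w(m^*,1)$ if $N_a(t)=0$. As $v_a=\min\{w_a,B-\mu_a\}$, every $a\notin S$ satisfies
$$v_a\le50\,\tilde w_a+\xi_a+(2+h/\varepsilon)\,\varphi_a .$$
Combining this with (6), Lemma 3 and (10),
$$\Delta_p\le\eta+\sum_{a\notin S}p_a(8v_a+\xi_a)\le17\eta+\frac{8h\eta}\varepsilon+\sum_{a\notin S}p_a(400\,\tilde w_a+9\xi_a).$$
By the choice of $h$, the term $8h\eta/\varepsilon$ is at most $\Delta/2\le\Delta_p/2$. Finally, $\eta\le\sum_{a\in S}p_a(8v_a+\xi_a)+g$, and $\tilde w_a\le f_a$ for $a\notin S$. This proves (9).

**Step 3: Summing over rounds.** Let $\kappa=1/4800$. If $p$ is a suboptimal vertex and $p_a>0$, then $\Delta\le\Delta_a\le\Delta_p$. Subtracting $\kappa\Delta_p$ from each of the three terms in (9) gives
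$$\Delta_{p_{t+1}}\le1600\Bigl(\sum_{a:\,\Delta_a<\infty}p_{t+1,a}\Bigl[\bigl(f_a(t)-\kappa\Delta_a\bigr)_++\bigl(\xi_a(t)-\kappa\Delta\bigr)_+\Bigr]+\bigl(g(t)-\kappa\Delta\bigr)_+\Bigr).$$
This also holds when $p_{t+1}$ is optimal. We sum over $t_1\le t<T$ and take expectations.

By (4) and Lemma 2(a), the terms in $\xi$ contribute $\lesssim K/\Delta$.

For the terms in $g$, we use $(g-x)_+\le\min\{g,g^4/x^3\}$. By (5), (8) and $2-2/e>1$, they contribute at most a constant times
$$\sum_{t=t_1}^{t_\Delta}\varepsilon_t+\frac{\varepsilon_{t_\Delta}^4}{\Delta^3}\sum_{t>t_\Delta}\Bigl(\frac{t_\Delta}t\Bigr)^{2-2/e}\lesssim t_\Delta\Delta\lesssim\Omega .$$

For the terms in $f$, we define an effective horizon $\tau_a\le T$ for each arm with $\Delta_a<\infty$.

- If $a$ is covered, $\tau_a$ is the last $t\in[t_1,T)$ with $v_a(t)>\kappa\Delta_a$, or $t_1$ if there is none.
- If $a$ is harmless, $\tau_a=\min\{T,\ K\sup_{t\ge t_1}m_t^*\}$.
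- If $a$ is threatening, $\tau_a=T$.

In all cases, $(f_a(t)-\kappa\Delta_a)_+\le\bigl(w(\tau_a/K,\bar N_a(t))-\kappa\Delta_a\bigr)_+$ for $t_1\le t<T$. By (4), (5) and Lemma 1(c),
$$R_T\lesssim\Omega+\sum_{a:\,\Delta_a<\infty}\frac{\mathbb E\ln_+(\tau_a\Delta_a^2/K)}{\Delta_a}.$$
Let $\rho_a=\ln_+(\tau_a/t_\Delta)$. Since $\ln_+y\le\sqrt y$, we have $\ln_+(\tau_a\Delta_a^2/K)\le\rho_a+\Delta_a\sqrt{t_\Delta/K}$. Using $\tau_a\le T$ and (8),
$$R_T\lesssim\Omega+\sum_{a:\,\Delta_a<\infty}\frac{\min\{\ln_+(T\Delta_a^2/K),\ \mathbb E\rho_a\}}{\Delta_a}. \tag{11}$$

**Step 4: Bounding the effective horizons.** For a harmless arm, $\tau_a\le256\Lambda^2t_\Delta$. Lemma 4 thus gives $\mathbb E\rho_a\lesssim1+\ln H_a$.

For a covered arm, let
$$\Theta_a=\frac1\Delta\sum_{j\ge0}2^{j/8}\,v_a(2^jt_\Delta).$$
By (5), (7) and (8), $\sum_{a\in S}\pi_a\mathbb E\Theta_a\lesssim\sum_j2^{j/8-j/4}\lesssim1$.

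If $2^jt_\Delta\le\tau_a<2^{j+1}t_\Delta$ for some $j\ge1$, then $\kappa\Delta<v_a(\tau_a)\le\sqrt2\,v_a(2^jt_\Delta)$ by Lemma 1(a), so $2^{j/8}\lesssim\Theta_a$. Therefore, in all cases,
$$\rho_a\lesssim1+\ln(1+\Theta_a)\le1+\ln_+\frac1{K\pi_a}+K\pi_a\Theta_a .$$
The first and last terms contribute to (11) at most a constant times $\Delta^{-1}\sum_{a\in S}(1+K\pi_a\mathbb E\Theta_a)\lesssim K/\Delta\le\Omega$. The middle term is $\ln_+H_a$. This proves (2). $\square$

## Appendix B. Proof of Theorem 2

We use the Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Let $\mathbb P$ and $\mathbb P'$ correspond to one strategy run on two problems $\nu$ and $\nu'$. For every event $\mathcal A$ determined by the first $t$ rounds,
$$\mathbb P(\mathcal A^c)+\mathbb P'(\mathcal A)\ge\tfrac12e^{-\mathcal I_t},\qquad\text{where }\ \mathcal I_t=\sum_a\mathbb E[N_a(t)]\operatorname{KL}(\nu_a,\nu'_a). \tag{12}$$
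We denote the regret on $\nu'$ by $R'_t$.

**Step 1: An alternative problem.** Let $\pi$ be the average of the optimal vertices, and $S$ its support. As $\pi$ is not certifying, there are a vertex $q$ and a real number $x<B$ such that
$$\sum_{a\in S}q_a\mu_a+x\sum_{a\notin S}q_a>M .$$
Set $\nu'_a=\nu_a$ for $a\in S$. For $a\notin S$, use Assumption 1 to pick $\nu_a'\in\mathcal D$ with mean $\mu'_a>x$ and $\operatorname{KL}(\nu_a,\nu'_a)<\infty$. The quantities
$$\gamma=\langle q,\mu'\rangle-M,\qquad d=\max_a|\mu'_a-\mu_a|,\qquad k=\max_a\operatorname{KL}(\nu_a,\nu'_a)$$
are positive and finite.

**Step 2: Change of measure.** Let $p\in\mathcal P$ put mass $z$ outside $S$. Optimal vertices are supported in $S$, so any decomposition of $p$ puts weight at least $z$ on suboptimal vertices. The gap of $p$ is therefore at least $\Delta z$ under $\nu$. Under $\nu'$, it is at least $\langle q-p,\mu'\rangle\ge\gamma-dz$.

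Let $Q=\sum_{t\le T}\sum_{a\notin S}p_{t,a}$ and $\mathcal A=\{Q\le\gamma T/(2d)\}$. Then
$$R_T\ge\Delta\,\mathbb EQ\ge\frac{\Delta\gamma T}{2d}\,\mathbb P(\mathcal A^c),\qquad R'_T\ge\frac{\gamma T}2\,\mathbb P'(\mathcal A),\qquad\mathcal I_T\le k\,\mathbb EQ\le\frac{kR_T}\Delta .$$
For a UFC strategy, the left-hand side of (12) is thus $o(T^{\alpha-1})$ for every $\alpha>0$. It follows that $\liminf R_T/\ln T\ge\Delta/k$. $\square$

## Appendix C. Proof of Proposition 1

**Step 1: The problem.** Let $\mathbf e_a$ be the Dirac mass at arm $a$. For $a\ge3$, set $q^{(a)}=\mathbf e_a$ if $\pi_a>0$, and $q^{(a)}=(\mathbf e_2+\mathbf e_a)/2$ otherwise. Let $\mathcal P$ be generated by $\pi,q^{(3)},\dots,q^{(K)}$, which are linearly independent. Take
$$\mu_1=-\Delta(2\pi_1-1)/\pi_1\qquad\text{and}\qquad\mu_a=-2\Delta\ \text{ for }a\ge2 .$$
Then $M=\langle\pi,\mu\rangle=-\Delta$, and each $q^{(a)}$ has gap $\Delta$. Since $B=0$, we have $\langle q^{(a)},\mu^\pi\rangle\le-\Delta$, so $\pi$ is certifying.

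Write $p_s=\theta_{s,1}\pi+\sum_{a\ge3}\theta_{s,a}q^{(a)}$ and $n_a=\mathbb E\sum_{s\ge1}\theta_{s,a}$. Then $\sup_TR_T=\Delta\sum_{a\ge3}n_a$. We may assume that $\sum_{a\ge3}n_a\le K/(\pi_2\Delta^2)$, since the claim is immediate otherwise.

**Step 2: One alternative per arm.** Fix $a\ge3$ and let $\tilde\pi_a=\max\{\pi_a,\pi_2\}$. We obtain $\nu'$ by raising $\mu_a$ to $0$.

- If $\pi_a>0$, we change nothing else and set $\beta=2\Delta$.
- If $\pi_a=0$, we also raise $\mu_2$ by $\beta=\Delta\sqrt{\pi_2/K}$.

In both cases, $\nu'$ lies in $\mathcal G$. As $\tilde\pi_a\le1/4$, we also have $\langle q^{(a)}-\pi,\mu'\rangle\ge\beta/4$.

Let $t=\lceil1/(\tilde\pi_a\beta^2)\rceil$, so that $t/K\le2/(\pi_2\Delta)^2$. We have $\mathbb EN_a(t)\le\pi_at+n_a$ and $\mathbb EN_2(t)\le\pi_2t+\sum_{b\ge3}n_b$. Shifting a unit-variance Gaussian distribution by $y$ gives a divergence $y^2/2$. In both cases, it follows that
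$$\mathcal I_t\le2\Delta^2n_a+2 .$$

Let $\mathcal A=\{\sum_{s\le t}\theta_{s,1}\ge t/2\}$. Then $R_t\ge(\beta t/4)\,\mathbb P(\mathcal A^c)$, because $\beta\le2\Delta$, and $R'_t\ge(\beta t/8)\,\mathbb P'(\mathcal A)$. By (12) and the hypothesis on the strategy,
$$\tfrac12e^{-2\Delta^2n_a-2}\le12\,\Gamma\sqrt{\frac{K\lambda(t/K)}{\beta^2t}}\le12\,\Gamma\sqrt{K\tilde\pi_a\,\lambda(t/K)} .$$
Hence $4\Delta^2n_a\ge\ln_+\bigl(1/(cK\tilde\pi_a)\bigr)$. Summing over $a\ge3$ concludes the proof. $\square$
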